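# On the limits of linear narrowband identification of exponential Volterra systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lepage and Ching proposed measuring the linear connections of a nonlinear system by driving all of its inputs at once with discrete prolate spheroidal sequences (DPSSs). In this work the best accuracy available to any input and any estimator is determined up to logarithmic factors. The systems are causal Volterra systems with $M$ inputs and memory $L$. Their order-$j$ frequency responses are bounded by $\alpha^j/j!$, and the first derivatives of these responses by $\gamma^j/j!$. One record of $N$ samples is observed, from rest, in white Gaussian noise of variance $\sigma^2$. Input amplitude is unrestricted.

Let $\Lambda=1+M\min(L,N)/N$. For fixed $\alpha,\gamma,\sigma$, and up to powers of $\log N$, the minimax mean-square error for a zero-frequency linear gain is $\min\{1,M\Lambda^\nu/N\}$. Here $\nu=0$ for random or adaptive input, $\nu=1$ for fixed input, and $\nu=2$ for fixed input applied to one channel at a time. With long memory, therefore, no fixed input can probe substantially more than $\sqrt N$ channels, while random-phase tones with a growing envelope can probe nearly $N$. If $N/M\to\infty$ and $L\le (N/M)^{1-\epsilon}$ for a fixed $\epsilon>0$, all three errors equal $(1+o(1))\alpha^2\sigma^2M/N$.

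## I. Introduction

Many experiments ask only which inputs of a system are linearly connected to an output, and how strongly. When time is short, as in neural stimulation, it is attractive to excite all inputs together. The difficulty is that weak excitation is lost in noise, while strong excitation mixes the channels through the nonlinearity.

Lepage and Ching [1] study DPSS excitation for this purpose. For a class that they call exponential DPSS systems, they bound the error with which an inner-product detector recovers the zero-frequency linear gains. They offer the scheme as an alternative to one-channel-at-a-time stimulation and to random-phase sinusoids, and leave its optimality in noise for future study.

This paper determines how much any such scheme can achieve. The setting is worst-case mean-square error over the exponential systems of Definition 1, with one record observed in white Gaussian noise. The contributions are:

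1. A lower bound of order $\min\{1,M/N\}$ for every input, including random and adaptive inputs of any amplitude and bandwidth (Theorem 1).
2. A construction which, for any fixed input, hides a linear connection behind higher-order terms. Up to logarithms, it multiplies $M/N$ in this bound by $\Lambda$, and by $\Lambda^2$ if only one channel is active at a time (Theorem 2).
3. Inputs and linear estimators attaining all three bounds up to logarithms (Theorem 3).
4. The exact asymptotic error when $N/M\to\infty$ and $L\le(N/M)^{1-\epsilon}$. It is attained one channel at a time, so simultaneous stimulation then gains nothing to first order (Theorem 4).

The closest minimax results concern gradient estimation, which is the memoryless case. Lam, Li and Zhang [2] obtain the rate $N^{-2/3}$ under a third-order remainder bound. Their bounds for general estimators, like those of Alabdulkareem and Honorio [3], leave a gap that is polynomial in the dimension. Xin, Chiu and Sundaram [4] give upper bounds for learning a linearization from many restarted trajectories. Random-phase multisines are standard for measuring a best linear approximation [5], which depends on the input and differs from the first Volterra kernel. Gaps between deterministic and randomized methods are classical in numerical integration [6]. No earlier determination of the joint dependence on $M$, $L$ and $N$ is known to the author.

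Several tools are borrowed. The lower bounds use the van Trees inequality [7]. The hiding construction adapts the isolation argument behind probabilistic polynomials for the Boolean OR [8]–[10] to entire functions of real variables. The upper bounds combine order separation by amplitude [11] with the growing exponentials of Volterra theory [12]. The exact constant uses a damped form of the Riesz–Boas differentiation formula [13], with samples allocated as in parameter-shift rules [14].

Section II gives the model. Lower bounds are proved in Sections III and IV, and upper bounds in Section V. Section VI contains a discussion. Three lemmas are proved in the appendices.

## II. Background & Preliminaries

Table I collects the main parameters.

**Table I. Key Parameters**

| Symbol | Description |
|---|---|
| $M,\ N,\ L$ | Number of inputs, record length, and memory ($1\le L\le\infty$) |
| $\alpha,\ \gamma$ | Bounds on the frequency responses and their derivatives |
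| $\sigma$ | Noise standard deviation |
| $g_m$ | Zero-frequency linear gain of input $m$ |
| $\Lambda$ | $1+M\min(L,N)/N$ |
| $R_\nu$ | Minimax risk over designs of type $\nu$ |

### A. Volterra Expansion

Output channels can be treated separately, so one is considered. It is $y_t=\sum_{j\ge1}y^{(j)}_t$, where

$$
y^{(j)}_t=\sum_{\mathbf m\in\{1,\dots,M\}^j}\ \sum_{0\le\tau_1,\dots,\tau_j<L}h^{(j)}_{\mathbf m,\boldsymbol\tau}\prod_{l=1}^j u_{m_l,t-\tau_l}. \tag{1}
$$

The kernels are real and absolutely summable. Lags start at zero, which shifts the output of [1] by one sample. The generalized frequency responses are

$$
\Gamma^{(j)}_{\mathbf m}(\mathbf f)=\sum_{\boldsymbol\tau}h^{(j)}_{\mathbf m,\boldsymbol\tau}\,e^{-2\pi\mathrm i\,\mathbf f\cdot\boldsymbol\tau},
$$

and the gains to be estimated are $g_m=\Gamma^{(1)}_m(0)$.

**Definition 1 (Exponential System).** Fix $\alpha,\gamma>0$. The class $\mathcal E$ consists of the systems (1) for which, for all $j,\mathbf m,\mathbf f$ and $l$,

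$$
|\Gamma^{(j)}_{\mathbf m}(\mathbf f)|\le\frac{\alpha^j}{j!},\qquad
\Big|\frac{\partial\Gamma^{(j)}_{\mathbf m}}{\partial f_l}(\mathbf f)\Big|\le\frac{\gamma^j}{j!}. \tag{2}
$$

Each member of $\mathcal E$ is an exponential DPSS system in the sense of [1, Definition 1], with constants $\alpha,\alpha,2\gamma$. The lower bounds therefore apply to that class. The upper bounds use the second condition in (2) only for $j=1$. They apply to every exponential DPSS system whose linear frequency responses have bounded derivatives.

### B. Designs and Risk

The inputs are real and vanish for $t\le0$. The observations are

$$
Y_t=y_t+\sigma\xi_t,\qquad t=1,\dots,N,
$$

where $\sigma>0$ and the $\xi_t$ are independent standard normal variables.

**Definition 2 (Design Types).**

- *Type 0:* the input at time $t$ may depend on a random seed and on $Y_1,\dots,Y_{t-1}$.
- *Type 1 (fixed):* the input is deterministic and chosen in advance.
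- *Type 2:* the input is fixed, and at most one channel is nonzero at each time.

The *risk* of a design and an estimator is $\sup_{\mathcal E}\max_m\mathbb E(\hat g_m-g_m)^2$, where the expectation covers the noise and the seed. Its infimum over designs of type $\nu$ and all estimators is $R_\nu$.

The estimator $\hat g=0$ shows that $R_0\le R_1\le R_2\le\alpha^2$. The scheme of [1] assigns one DPSS to each channel and is of type 1.

Rescaling the inputs replaces $(\alpha,\gamma)$ by $(1,\gamma/\alpha)$ and divides the risk by $\alpha^2$. **From here on, $\alpha=1$.** Unless stated otherwise, the positive constants $c,C$ and the meaning of "large" depend only on $\sigma$ and $\gamma$. The output of a system $F$ at time $t$ is written $F[u]_t$.

## III. A Lower Bound for Arbitrary Input

The following form of the van Trees inequality allows adaptive designs.

**Lemma 1.** Let $F_m$, for $m$ in some set of channels, be systems such that $\sum_m g_mF_m$ belongs to $\mathcal E$ and has gains $g_m$ whenever all $|g_m|\le b$. Draw these gains independently with density $\psi(g)=b^{-1}\cos^2(\pi g/2b)$ on $[-b,b]$. Then, for each such $m$, every design and estimator has risk at least

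$$
\Big(\frac{\pi^2}{b^2}+\frac1{\sigma^2}\,\mathbb E\sum_{t=1}^NF_m[u]_t^2\Big)^{-1}. \tag{3}
$$

*Proof.* Given the seed, the inputs are functions of past observations. The logarithmic derivative in $g_m$ of the joint density of gains and observations is therefore

$$
S=\frac{\psi'(g_m)}{\psi(g_m)}+\frac1\sigma\sum_t\xi_tF_m[u]_t .
$$

Each $\xi_t$ is independent of the gains, the earlier noise, and the inputs up to time $t$. Hence the terms are orthogonal, and $\mathbb ES^2$ is the quantity in parentheses in (3). Integration by parts in $g_m$ gives $\mathbb E[(\hat g_m-g_m)S]=1$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 1 (Universal Lower Bound).** For all $M,N,L$,

$$
R_0\ge\frac{\sigma^2M}{N+\pi^2\sigma^2M}.
$$

*Proof.* Use the memoryless systems

$$
F_m(x)=\sin x_m\prod_{i\ne m}\cos x_i,\qquad x=(u_{1,t},\dots,u_{M,t}).
$$

Every partial derivative of $F_m$ at the origin is $0$ or $\pm1$. It is nonzero only when its order is odd in $x_m$ and even in all other variables. Different $F_m$ thus contribute to different Taylor coefficients.

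If all $|g_m|\le1$, the symmetric order-$j$ kernel of $\sum g_mF_m$ consequently has entries of modulus at most $1/j!$. Its frequency responses are constant, so (2) holds. Moreover,

$$
\sum_mF_m(x)^2\le\prod_i(\sin^2x_i+\cos^2x_i)=1\qquad\text{for every }x\in\mathbb R^M.
$$

Some $m$ therefore has $\mathbb E\sum_tF_m[u]_t^2\le N/M$. Apply Lemma 1 with $b=1$. ∎

**Remark 1 (The Inner-Product Detector).** For a fixed input put $E_m=\sum_tu_{m,t}^2$ and $E=\sum_mE_m$. The detector of [1], normalized by input energy, is $\hat g_m=E_m^{-1}\sum_tY_tu_{m,t}$. Some channel has variance at least $\sigma^2M/E$.

Let $b_m$ be the bias of $\hat g_m$ for the memoryless system $\frac16x_m\sum_ix_i^2\in\mathcal E$. Then

$$
\sum_mE_mb_m=\frac16\sum_t\Big(\sum_iu_{i,t}^2\Big)^2\ge \frac{E^2}{6N},
$$

so some $b_m\ge E/6N$. Whatever the fixed input, the risk of this detector is at least

$$
\max\{\sigma^2M/E,\ (E/6N)^2\}\ge(\sigma^2M/6N)^{2/3}.
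$$

A different estimator is needed to approach Theorem 1.

## IV. Suppression of the Linear Response to Fixed Input

A system with memory can delay its inputs so that their peaks coincide. If the aligned peaks have a large sum, high-order terms can use that sum to switch the output off. If the sum stays small, some channel receives little energy.

The switch must be causal, must satisfy (2), and must not itself produce a large output near its threshold. The next lemma provides it.

For a power series $Q$ in several variables, write $Q\ll\Psi(r)$ if, for each $j$, the moduli of its degree-$j$ coefficients sum to at most the coefficient of $r^j$ in $\Psi$. This relation is preserved by sums and products.

**Lemma 2 (An Entire Switch).** Let $N$ exceed an absolute constant and let $\beta>0$. Put $Z=C_0\beta^{-1}\log^6N$, where $C_0$ is a suitable absolute constant. Given points $z_1,\dots,z_N\in\mathbb R^N$ and weights $\mu_1,\dots,\mu_N\ge0$, there is an entire function $Q$ with real coefficients such that

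$$
Q(0)=1,\qquad Q-1\ll N^{-2}e^{\beta r},
$$

and

$$
\sum_t\mu_tQ(z_t)^2\le5\sum_{t:\ \max_sz_{t,s}<Z}\mu_t+N^{-2}\sum_t\mu_t. \tag{4}
$$

The proof is in Appendix A.

**Theorem 2 (A Hidden Connection).** Let $N$ be large, $L\le N$, and $\nu\in\{1,2\}$. For every design $u$ of type $\nu$ there are a channel $m$ and a system $F$, with gain $1$ on that channel, such that $gF\in\mathcal E$ for $|g|\le\frac12$ and

$$
\sum_{t=1}^NF[u]_t^2\le C\,\frac NM\Big(\frac N{ML}\Big)^{\nu}\log^{12}N+\frac CN. \tag{5}
$$

Consequently, for all $M\ge1$ and $1\le L\le\infty$,

$$
R_\nu\ge c\min\Big\{1,\ \frac{M\Lambda^\nu}{N\log^{12}N}\Big\}. \tag{6}
$$

*Proof.* Put $\beta=\frac12\min(1,\gamma)$ and take $Z$ from Lemma 2. For $1\le t\le N$ define

$$
a_{i,t}=\max_{0\le\tau<L}|u_{i,t-\tau}|,\qquad \mathcal T=\Big\{t:\sum_ia_{i,t}<Z\Big\}.
$$

*Choice of channel.* Split $\{1,\dots,N\}$ into at most $2N/L$ intervals of at most $L$ samples. In each interval that meets $\mathcal T$, let $t_k$ be the last element of $\mathcal T$. Then $|u_{i,t}|\le a_{i,t_k}$ for every $t\in\mathcal T$ in that interval.

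Put $\bar a_i=\sum_ka_{i,t_k}$. Since $\sum_i\bar a_i\le2NZ/L$, more than half of the channels satisfy $\bar a_m\le4NZ/(ML)$. For any of them,

$$
\sum_{t\in\mathcal T}u_{m,t}^2\le L\sum_ka_{m,t_k}^2\le L\bar a_m^2 .
$$

In a design of type 2, more than half of the channels are also active for at most $2N/M$ samples. A channel with both properties has $\sum_{t\in\mathcal T}u_{m,t}^2\le(2N/M)\bar a_m^2$. In either case, $m$ can be chosen with

$$
\sum_{t\in\mathcal T}u_{m,t}^2\le32Z^2\,\frac NM\Big(\frac N{ML}\Big)^\nu. \tag{7}
$$

*The system.* For each $s\le N$ and each channel $i$, choose a lag $0\le\tau_{i,s}<L$ and a sign $\varepsilon_{i,s}$ such that $\varepsilon_{i,s}u_{i,s-\tau_{i,s}}=a_{i,s}$. Freeze these lags and signs. They define $N$ causal, time-invariant linear filters

$$
z_{t,s}=\sum_i\varepsilon_{i,s}\,u_{i,t-\tau_{i,s}},\qquad s=1,\dots,N.
$$

On the given input $z_{t,t}=\sum_ia_{i,t}$, so $\max_sz_{t,s}<Z$ implies $t\in\mathcal T$.

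Apply Lemma 2 to the points $z_t=(z_{t,s})_s$, with weights

$$
\mu_t=\beta^{-2}\sin^2(\beta u_{m,t})\le\min(u_{m,t}^2,\beta^{-2}).
$$

Define

$$
F[u]_t=\beta^{-1}\sin(\beta u_{m,t})\,Q(z_t).
$$

Its linear part is $u_{m,t}$. Inequalities (4) and (7) give (5).

*Membership in the class.* Consider a product of $j$ factors, each equal to $u_{m,t}$ or to some $z_{t,s}$. For each $\mathbf m$, its kernel has at most one nonzero entry, equal to $\pm1$. Thus a majorant in these variables also bounds $\sum_{\boldsymbol\tau}|h^{(j)}_{\mathbf m,\boldsymbol\tau}|$ for every $\mathbf m$.

Now $F$ is the sum of the memoryless system $\beta^{-1}\sin(\beta u_{m,t})$ and a system majorized by $\beta^{-1}N^{-2}e^{2\beta r}$. Since $2\beta\le\min(1,\gamma)$,

$$
|\Gamma^{(j)}_{\mathbf m}|\le\frac{1+\beta^{-1}N^{-2}}{j!},\qquad
\Big|\frac{\partial\Gamma^{(j)}_{\mathbf m}}{\partial f_l}\Big|\le\frac{2\pi L}{\beta N^2}\,\frac{\gamma^j}{j!}.
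$$

For large $N$, it follows that $gF\in\mathcal E$ whenever $|g|\le\frac12$.

*The risk.* Lemma 1 and (5) give (6) with $ML/N$ in place of $\Lambda$. Theorem 1 covers the case $ML/N\le1$. Finally, the class with $L>N$ contains the class with $L=N$. ∎

## V. Linear Narrowband Identification

### A. Exponentially Growing Input

Repeating an input at several amplitudes separates the Volterra orders, provided that the system returns to rest between repetitions. Long memory prevents this. An exponential envelope avoids the difficulty, because a shift in time then rescales the entire past.

Two lemmas are needed. The first is proved in Appendix B.

**Lemma 3 (Extrapolation Weights).** Let $k$ be a large integer, $\lambda=e^{-1/k^7}$ and $J=2k^8$. There are real weights $w_0,\dots,w_{J-1}$ such that

$$
\sum_iw_i(-\lambda)^{ij}=\delta_{j,1}\quad(1\le j\le2k),\qquad\sum_iw_i^2\le\frac{8k^3}J .
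$$

For a summable sequence $v$ with Fourier transform $V$, put $\|v\|_*=\int_{-1/2}^{1/2}|V(f)|\,df$.

**Lemma 4 (Size of the Order-$j$ Response).** Let $d$ channels of a system in $\mathcal E$ receive $u_{m,t}=\operatorname{Re}(e^{\mathrm i\varphi_m}v_{m,t})$, where the $v_m$ are deterministic and $\|v_m\|_*\le A$. Let the other channels be zero. The root-mean-square of $y^{(j)}_t$ is at most

$$
b_j=\begin{cases}(dA)^j/j!&\text{for fixed phases},\\[2pt](\sqrt d\,A)^j/\sqrt{j!}&\text{for independent uniform phases}.\end{cases}
$$

If each $v_m$ is changed by at most $\theta A$ in this norm, with $\theta\le1$, the change in $y_t^{(j)}$ has root-mean-square at most $\theta2^jb_j$.

*Proof.* For fixed $\mathbf m$, the $j$-linear form in (1), evaluated on sequences $v_1,\dots,v_j$, equals

$$
\int\Gamma^{(j)}_{\mathbf m}(\mathbf f)\prod_lV_l(f_l)e^{2\pi\mathrm if_lt}\,d\mathbf f .
$$

Its modulus is at most $\prod_l\|v_l\|_*/j!$. Expanding the real parts gives

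$$
y_t^{(j)}=2^{-j}\sum_{\mathbf m}\sum_{\boldsymbol\varepsilon\in\{\pm1\}^j}c_{\mathbf m,\boldsymbol\varepsilon}\,e^{\mathrm i\sum_l\varepsilon_l\varphi_{m_l}},\qquad|c_{\mathbf m,\boldsymbol\varepsilon}|\le\frac{A^j}{j!},
$$

with coefficients independent of the phases. The bound for fixed phases follows.

For random phases, Parseval's identity shows that the mean square can only increase when every coefficient is replaced by $A^j/j!$. It is therefore at most

$$
(A^j/j!)^2\ \mathbb E\Big(\sum_m\cos\varphi_m\Big)^{2j}.
$$

The moments of $\cos\varphi_m$ are nonnegative and at most those of a centered Gaussian of variance $\frac12$. The expectation is thus at most $(2j-1)!!\,(d/2)^j\le j!\,d^j$.

The perturbation changes each coefficient by at most $((1+\theta)^j-1)A^j/j!\le\theta2^jA^j/j!$, and the same argument applies. ∎

**Lemma 5 (One Block).** Let $n$ be large and $d\le n/\log^{14}n$. For each $\nu\in\{0,1,2\}$ there is a nonadaptive design of type $\nu$, lasting $n$ samples from rest, that estimates the gains of $d$ given channels with mean-square errors at most

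$$
C\,d^{\nu+1}\log^2n/n .
$$

The bound is uniform over $\mathcal E$ and does not depend on $L$.

*Proof.* Put $k=\lceil3\log n\rceil$ and take $\lambda,J,w_i$ from Lemma 3. Set

$$
\Delta=\lfloor n/(2dJ)\rfloor,\qquad P=2d\Delta,\qquad n'=JP,\qquad\rho=\lambda^{1/P}.
$$

Then $\Delta\ge1$ and $n/2\le n'\le n$.

*Input and estimator.* For $m=1,\dots,d$ and $1\le t\le n'$, apply

$$
u_{m,t}=A\rho^{\,n'-t}p_{m,t}.
$$

Take $A=\frac13\sqrt{k/d}$ if $\nu=0$, and $A=k/(3d)$ otherwise. For $\nu=0,1$ the patterns are tones,

$$
p_{m,t}=\cos(\omega_mt+\varphi_m),\qquad\omega_m=(2m-1)\pi/P.
$$

The phases are independent and uniform if $\nu=0$, and zero if $\nu=1$. For $\nu=2$ the patterns are triangular pulse trains with disjoint supports,

$$
p_{m,t}=\sum_{l\in\mathbb Z}(-1)^l\Big(1-\frac{|t-(2m-1)\Delta-lP|}{\Delta}\Big)_+ .
$$

In each case $p_{m,t-P}=-p_{m,t}$, and the patterns are orthogonal over any $P$ consecutive samples. Write $\|\cdot\|$ for the Euclidean norm over such a range. Then $\|p_m\|^2=P/2$ for tones, and $\|p_m\|^2\ge2\Delta/3$ for pulses. For both, the first difference of $p_m$ has norm at most $\pi\|p_m\|/\Delta$.

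The estimator is

$$
\hat g_m=\frac1{A\|p_m\|^2}\sum_{t=n'-P+1}^{n'}\rho^{\,t-n'}p_{m,t}\sum_{i=0}^{J-1}w_iY_{t-iP}. \tag{8}
$$

Throughout this sum, $\rho^{\,t-n'}\le2$.

*Higher orders.* Let $\bar y^{(j)}$ be the order-$j$ response to the comparison input $\bar u_{m,t}=A\rho^{|n'-t|}p_{m,t}$, $t\in\mathbb Z$. For $t\le n'$ this input satisfies $\bar u_{m,t-P}=-\lambda\bar u_{m,t}$. By causality and homogeneity,

$$
\bar y^{(j)}_{t-P}=(-\lambda)^j\,\bar y^{(j)}_t\qquad(t\le n').
$$

The weights in (8) therefore preserve $\bar y^{(1)}$ and remove orders $2,\dots,2k$ exactly.

The sequence $\rho^{|t|}$ has a nonnegative Fourier transform, so its $\|\cdot\|_*$ norm is $1$. A pulse train centered at zero has nonnegative Fourier coefficients, which sum to its central value $1$. Thus Lemma 4 applies to $\bar u$, with bound $A$, in all three cases.

Deleting the times $t\le0$ is a perturbation of norm at most $A\rho^{n'}/(1-\rho)\le Ane^{-2k}$. Inputs after $n'$ have no effect on (8). Hence, for $t\le n'$, the remainder $e_t=y_t-\sum_{j\le2k}\bar y_t^{(j)}$ satisfies

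$$
(\mathbb Ee_t^2)^{1/2}\le ne^{-2k}\sum_{j\ge1}2^jb_j+\sum_{j>2k}b_j\le(n+1)e^{-2k}\sum_{j\ge1}3^jb_j .
$$

For fixed phases the last sum is at most $e^{3dA}=e^k$. For random phases, Cauchy–Schwarz bounds it by

$$
\Big(\sum_{j\ge1}2^{-j}\Big)^{1/2}\Big(\sum_{j\ge1}\frac{(18dA^2)^j}{j!}\Big)^{1/2}\le e^{k}.
$$

So $(\mathbb Ee_t^2)^{1/2}\le2n^{-2}$. Since $\sum_i|w_i|\le\sqrt{8k^3}$ and $A\ge1/(3n)$, the remainder contributes at most $Ck^{3/2}/n$ to the root-mean-square error of (8).

*Linear bias.* Let $H_m(\zeta)=\sum_\tau h^{(1)}_{m,\tau}\zeta^\tau$. By (2), $\zeta H_m'(\zeta)$ is the Poisson integral of a function bounded by $\gamma$. Schwarz's lemma gives $|H_m'|\le\gamma$ in the unit disc, so

$$
|H_m(\rho e^{-\mathrm i\omega})-g_m|\le\gamma\big(P^{-1}+|1-e^{-\mathrm i\omega}|\big).
$$

For $t\le n'$, the linear response is $\bar y^{(1)}_t=A\rho^{\,n'-t}\sum_m\tilde p_{m,t}$, where $\tilde p_m$ is $p_m$ filtered by $H_m(\rho e^{-\mathrm i\omega})$. Parseval's identity gives

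$$
\|\tilde p_m-g_mp_m\|\le C\|p_m\|/\Delta .
$$

Filtered tones remain orthogonal to the other tones, so their bias in (8) is at most $C/\Delta$. For pulses, summing over the channels bounds the bias by $Cd/\Delta$. Since $1/\Delta\le Cdk^8/n$ and $d\le Cn/k^{14}$, the squared bias is at most $Cd^{\nu+1}k^2/n$ in each case.

*Noise.* Each observation occurs at most once in (8). Given the phases, the noise variance is at most

$$
\frac{32\,\sigma^2k^3}{JA^2\|p_m\|^2}.
$$

For $\nu=0,1,2$, this is at most $Cdk^2/n$, $Cd^2k/n$ and $Cd^3k/n$, respectively. Combining the three contributions proves the lemma. ∎

**Theorem 3 (Attainment).** Let $N$ be large and $1\le L\le\infty$. Then

$$
R_\nu\le C\,\frac{M\Lambda^\nu}N\log^2N
$$

for $\nu=1,2$ and all $M$. The same bound holds for $\nu=0$ when $M\le N/\log^{14}N$.

*Proof.* For $\nu=0$, apply Lemma 5 with $d=M$ and $n=N$.

Let $\nu\ge1$. If $L>N/2$, use the same $d$ and $n$. Otherwise put

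$$
G=\min\{M,\lfloor N/2L\rfloor\},\qquad d=\lceil M/G\rceil,\qquad n=\lfloor N/2G\rfloor\ge L.
$$

Divide the channels into $G$ groups of size at most $d$. Give each group a block of $n$ samples, followed by $n$ samples of zero input. Every block then starts from rest.

In both cases $d/n\le8M/N$ and $d\le4\Lambda$, so Lemma 5 gives the claim whenever its hypotheses hold. If they fail, then $d^2/n\ge c$, and the estimator $\hat g=0$ suffices. ∎

For $M>N/\log^{14}N$, the trivial bound $R_0\le1$ is within a factor $C\log^{14}N$ of Theorem 1. All three risks are therefore determined up to logarithms, for every $M$ and $L$.

**Remark 2 (Bandwidth).** The inputs of Lemma 5 are narrowband. The energy of the first difference, including the jumps at the ends, is at most $C/\Delta$ times the input energy. The fraction of energy outside $(-W,W)$ is thus at most $C/(W^2\Delta)$, where $\Delta\ge cn/(d\log^8n)$.

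### B. Short Memory: The Exact Constant

The Riesz–Boas formula differentiates functions of exponential type that are bounded on the real line. The steady-state response of a system in $\mathcal E$ may grow exponentially there. The modification needed is proved in Appendix C.

**Lemma 6 (Damped Differentiation Formula).** Fix $b>1$, and let $c,C$ depend only on $b$. For every $T\ge1$ there are at most $CT^C$ real nodes $x_l$ and weights $w_l$ such that

$$
\sum_l|w_l|\le b,\qquad\Big|F'(0)-\sum_lw_lF(x_l)\Big|\le Ce^{-cT}
$$

for every entire $F$ with $|F(z)|\le e^{|z|}$.

**Theorem 4 (Exact Short-Memory Risk).** Fix $\sigma,\gamma,\epsilon>0$. If $N/M\to\infty$ and $L\le(N/M)^{1-\epsilon}$, then

$$
R_\nu=(1+o(1))\,\frac{\sigma^2M}N,\qquad\nu=0,1,2.
$$

*Proof.* By Theorem 1 it suffices to bound $R_2$ from above. Allot $n=\lfloor N/M\rfloor$ consecutive samples to each channel. Once channel $m$ has been held at $x$, and the others at zero, for $L$ samples, the output is

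$$
F_m(x)=\sum_j\Gamma^{(j)}_{(m,\dots,m)}(\mathbf 0)\,x^j .
$$

This function satisfies $|F_m(z)|\le e^{|z|}$ and $F_m'(0)=g_m$.

Fix $b>1$ and apply Lemma 6 with $T=\log^2n$. The number $q$ of nodes is polylogarithmic in $n$, so $n_1=n-qL=(1-o(1))n$.

Hold the value $x_l$ for $L-1+\lceil n_1|w_l|/b\rceil$ samples. This uses at most $n$ samples in total. Discard the first $L-1$ observations at each node, average the rest, and combine the averages with weights $w_l$. The bias is $o(n^{-1/2})$, and the variance is at most

$$
\frac{\sigma^2b}{n_1}\sum_l|w_l|\le\frac{\sigma^2b^2}{n_1}.
$$

Let $n\to\infty$ and then $b\downarrow1$. ∎

## VI. Discussion & Conclusions

For exponential systems, memory decides the value of simultaneous stimulation. With short memory it does not improve even the leading constant. Among fixed inputs it gains a factor $\Lambda$, up to logarithms and until the risk reaches its trivial ceiling. Random phases gain a further factor $\Lambda$.

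For $L\ge N$, the consequences for the number of identifiable connections are as follows.

| Design | Risk can tend to zero if | Risk stays bounded below if |
|---|---|---|
| Fixed, one channel at a time | $M=o(N^{1/3}/\log^{2/3}N)$ | $M\ge N^{1/3}\log^4N$ |
| Fixed, simultaneous | $M=o(N^{1/2}/\log N)$ | $M\ge N^{1/2}\log^6N$ |
| Random or adaptive | $M\le N/\log^{14}N$ | $M\ge N$ |

The second row limits every refinement of [1] that keeps a deterministic input. If $L\ge N$ and $M/(\sqrt N\log^6N)\to\infty$, Theorem 2 gives a system with gain $\alpha/2$ whose total output energy on that input tends to zero. Asymptotically, no test distinguishes it from the zero system better than chance.

The results have three limitations. (i) The logarithmic gaps are large and have not been optimized, so the separations are asymptotic. (ii) The hidden connection is tailored to the input and uses high Volterra orders. No claim is made about typical systems, or about systems of known low order. (iii) The upper bounds use amplitudes as large as a power of $\log N$, and the Volterra model must hold at those amplitudes.

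## Appendix A. Construction of the Switch

Put

$$
\ell=\lceil\log_2N\rceil,\qquad B=\lceil6\log4N\rceil,\qquad D=(\ell+1)B.
$$

Let $K$ be the least even integer for which $\delta=e^{-K}\le N^{-D-2}$. Then $D=O(\log^2N)$ and $K=O(\log^3N)$.

**An entire step function.** Let

$$
\psi(x)=c_K\Big(\frac{\sin(x/K)}{x/K}\Big)^K,\qquad\Phi(x)=\int_{-\infty}^x\psi,
$$

where $c_K$ makes $\psi$ a probability density. The $K$th power is at least $\frac12$ on $[-1,1]$, so $c_K\le1$. For complex $w$,

$$
|\psi(w)|\le e^{|\operatorname{Im}w|}\min\{1,(K/|w|)^K\}.
$$

Let $x\le-4K$. Integration gives $\Phi(x)\le8\cdot4^{-K}\le\delta$. Cauchy's estimate on a circle of radius $j$ gives $|\psi^{(j)}(x)|\le e^j3^{-K}$ for $j\le K$, and $|\psi^{(j)}(x)|\le e^j$ for $j>K$. Both bounds are at most $e^{2j}\delta$. Therefore

$$
|\Phi^{(j)}(x)|\le8^j\delta\qquad(j\ge0,\ x\le-4K).
$$

Define the decreasing thresholds $\theta_l=8K(\ell+1-l)$ for $0\le l\le\ell+1$. For $l\le\ell$ put $\phi_l(x)=\Phi(x-\theta_l+4K)$. Then $0\le\phi_l\le1$ on $\mathbb R$, and

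$$
\phi_l(x)\ge1-\delta\ \ (x\ge\theta_l),\qquad\phi_l(x)\le\delta\ \ (x\le\theta_{l+1}),\qquad\phi_l\ll\delta e^{8r}. \tag{9}
$$

**A random product.** For $0\le l\le\ell$ and $1\le i\le B$, form a set $\mathcal A_{l,i}\subset\{1,\dots,N\}$ by including each index with probability $2^{-l}$. Make all choices independently. Define

$$
G_{l,i}(x)=\sum_{s\in\mathcal A_{l,i}}\phi_l(x_s),\qquad Q_0(x)=\prod_{l,i}\big(1-G_{l,i}(x)\big).
$$

Note that sparser sets use lower thresholds. For every outcome, (9) gives

$$
Q_0-1\ll\big((1+N\delta)^D-1\big)e^{8Dr}\ll N^{-3}e^{8Dr}. \tag{10}
$$

For $x\in\mathbb R^N$, let $n_l$ count the coordinates with $x_s\ge\theta_l$. Call $x$ *loud* if $n_l>2^{l-1}$ for some $l\le\ell$, and *quiet* otherwise. In either case $n_{\ell+1}\le N\le2^\ell$.

**Loud points.** Choose the largest $l$ with $n_l>2^{l-1}$. Then $n_{l+1}\le2^l$. Consider the event that $\mathcal A_{l,i}$ contains exactly one index $s$ with $x_s\ge\theta_{l+1}$, and that this index has $x_s\ge\theta_l$. Its probability is

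$$
n_l\,2^{-l}(1-2^{-l})^{n_{l+1}-1}\ge\frac1{2e}>\frac16 .
$$

For $l=0$ the probability is $1$.

On this event $|1-G_{l,i}(x)|\le N\delta$, by (9). Every other factor has modulus at most $N$, so $|Q_0(x)|\le N^D\delta\le N^{-2}$. The probability that all $B$ trials fail is at most $e^{-B/6}\le1/(4N)$.

**Quiet points.** Here $n_0=0$, so $\max_sx_s<\theta_0$. Also $n_{l+1}\le2^l$ for every $l$. Each $G_{l,i}(x)$ therefore has mean $\bar G\le1+N\delta$ and variance at most $\bar G$. It follows that

$$
\mathbb E\big(1-G_{l,i}(x)\big)^2\le1-\bar G+\bar G^2\le1+2N\delta .
$$

By independence, $\mathbb EQ_0(x)^2\le(1+2N\delta)^D\le2$.

**Conclusion.** Apply these estimates to the $N$ points $\beta z_t/(8D)$. With probability at least $\frac34$, every loud point has $|Q_0|\le N^{-2}$. By Markov's inequality, with probability at least $\frac12$,

$$
\sum_{\text{quiet }t}\mu_t\,Q_0\big(\beta z_t/(8D)\big)^2\le4\sum_{\text{quiet }t}\mu_t .
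$$

Fix an outcome with both properties and put $Q(z)=Q_0(\beta z/(8D))/Q_0(0)$. By (10), $|Q_0(0)-1|\le N^{-3}$ and $Q-1\ll N^{-2}e^{\beta r}$. Every quiet point satisfies

$$
\max_sz_{t,s}<8D\theta_0/\beta=O(\beta^{-1}\log^6N).
$$

This proves (4) and Lemma 2. ∎

## Appendix B. Extrapolation from Geometric Nodes

Let $q$ be a real polynomial of degree less than $2k$. Put $I=\int_{-1}^1|x|q(x)^2dx$.

Write the even part of $q$ as $r(x^2)$, with $\deg r<k$. The orthonormal Legendre polynomials on $[0,1]$ have squared values $2j+1$ at zero, and $\sum_{j<k}(2j+1)=k^2$. Hence

$$
q(0)^2=r(0)^2\le k^2\int_0^1r^2\le k^2I. \tag{11}
$$

The Markov inequality for polynomials gives $\|q'\|_\infty\le4k^2\|q\|_\infty$ on $[-1,1]$. Thus $|q|\ge\frac12\|q\|_\infty$ on a subinterval of length $1/(8k^2)$, and $\|q\|_\infty^2\le Ck^4I$. The integrand $|x|q(x)^2$ is consequently bounded by $Ck^4I$ and has Lipschitz constant at most $Ck^6I$.

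Let $x_i=(-\lambda)^i$. The intervals between $x_{i+2}$ and $x_i$, for $0\le i<J$, have disjoint interiors and lengths $(1-\lambda^2)|x_i|\le2k^{-7}$. They cover $[-1,1]$ except for a set of measure at most $k^{-7}+2e^{-2k}$. The corresponding Riemann sum therefore satisfies

$$
(1-\lambda^2)\sum_{i<J}x_i^2q(x_i)^2=I\,\big(1+O(1/k)\big)\ge I/2
$$

for large $k$.

Together with (11), this shows that every polynomial $p(x)=xq(x)$ of degree at most $2k$ obeys

$$
p'(0)^2\le4k^{-5}\sum_{i<J}p(x_i)^2 .
$$

So $p\mapsto p'(0)$ is represented on these nodes by a weight vector of squared norm at most $4k^{-5}=8k^3/J$. Taking $p(x)=x^j$ gives Lemma 3. ∎

## Appendix C. The Damped Differentiation Formula

Choose $\kappa$ so large that $b\kappa/\sqrt{1+\kappa^2}=1+c_1$ with $c_1>0$. Let

$$
\Omega=\{z:|\operatorname{Im}z|\le T+\kappa|\operatorname{Re}z|\}.
$$

Factoring $z^2+T^2=(z-\mathrm iT)(z+\mathrm iT)$ shows that, on $\Omega\setminus\{\pm\mathrm iT\}$,

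$$
|\arg(z^2+T^2)|\le\vartheta:=\pi/2+\arctan\kappa<\pi .
$$

Choose $a>\frac12$ with $a\vartheta<\pi/2$. Using the principal branch, define

$$
G(z)=\exp\big(1-(1+z^2/T^2)^a\big).
$$

This function is even, continuous on $\Omega$, and analytic in its interior. It satisfies $G(0)=1$, $0<G\le1$ on $\mathbb R$, and $|G|\le e$ on $\Omega$. Since $2a>1$, it decays in $\Omega$ faster than every exponential.

Integrate

$$
\frac{F(z)G(z)}{z^2\cos bz}
$$

around the boundary of $\Omega\cap\{|\operatorname{Re}z|\le j\pi/b\}$. On the vertical sides $|\cos bz|\ge1$, so their contribution vanishes as the integer $j$ tends to infinity.

On $\partial\Omega$ one has $|z|\ge T$ and

$$
|\cos bz|\ge\tfrac14e^{b|\operatorname{Im}z|}\ge\tfrac14e^{(1+c_1)|z|}.
$$

The remaining integral is therefore $O(e^{-c_1T})$.

The residue at zero is $F'(0)$. The other poles are $x_l=(l+\frac12)\pi/b$, for $l\in\mathbb Z$. The residue theorem gives

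$$
F'(0)=\sum_lw_lF(x_l)+O(e^{-c_1T}),\qquad w_l=\frac{(-1)^lG(x_l)}{b\,x_l^2},
$$

and

$$
\sum_l|w_l|\le\frac b{\pi^2}\sum_l\big(l+\tfrac12\big)^{-2}=b .
$$

Finally let $X=(2T^{2a})^{1/(2a-1)}\ge T$. For real $|x|\ge X$ one has $G(x)|F(x)|\le e^{1-|x|}$. Discarding these nodes changes the sum by at most $be^{1-T}$ and leaves $O(X)$ nodes. This proves Lemma 6. ∎
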